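\documentclass[11pt, a4paper]{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{defin}{Definition}
\newtheorem{exa}{Example}

\newcommand{\inv}{^{-1}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathbf{F}}

\begin{document}

\title[A Direct Proof of the Internal Model Principle]{Robust Regulation over Integral Domains: A Direct Proof of the Internal Model Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Laakkonen's internal model principle characterizes the controllers that regulate every plant they stabilize, for multivariable systems over the field of fractions of an integral domain. The earlier proofs rely on Quadrat's parametrization of all stabilizing controllers. This article gives a short, self-contained proof in which the parametrization and the ensuing transfer matrix calculations are replaced by one substitution in the loop equations. The proof is valid over every integral domain.
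\end{abstract}

\maketitle

\section{Introduction}

The subject of this article is the feedback loop
\begin{equation}\label{eq:loop}
e=y_r+y,\qquad u=Ce+d,\qquad y=Pu,
\end{equation}
with plant $P$, controller $C$, reference $y_r$, disturbance $d$ and error $e$. All matrices and vectors have their elements in the field of fractions $\F$ of an integral domain $\R$, and those with elements in $\R$ are called stable. The references are produced by a signal generator $\Theta_r=(\theta_{ij})$. A stabilizing controller is robustly regulating if these references give a stable error with every plant that the controller stabilizes.

The internal model principle of Francis and Wonham \cite{FW} says that such a controller has to contain the unstable dynamics of the references. Vidyasagar \cite{Vid} expressed it for rational matrices by means of coprime factorizations. A version for integral domains that needs no such factorizations is due to Laakkonen and Quadrat \cite{LQ} in the scalar case and to Laakkonen \cite[Theorem 3.1]{L17} in the multivariable case: a stabilizing controller is robustly regulating exactly when every $\theta_{ij}I$ has the form $A_{ij}+B_{ij}C$ with $A_{ij}$ and $B_{ij}$ stable.

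The difficulty lies in the necessity, for which one has to produce enough plants stabilized by $C$. In \cite{L17} they are taken from Quadrat's generalization of the Youla--Ku\v{c}era parametrization \cite{Q}. The sensitivity matrix of the parametrized plant is calculated, and two blocks of the parameter are then varied in turn. The determinant condition of the parametrization is not checked there. The closest work to the present one, and the only later proof I know of, is \cite[Theorems 4.1 and 4.4]{L22}. It follows the same route with parameters of rank one, and it doubles a parameter when the determinant vanishes. That step yields the stability of twice the desired vector. This is enough when $2$ is a unit of $\R$, as it is in the usual algebras of transfer functions.

The contribution of this article is a simpler proof of Laakkonen's theorem, restated as Theorem \ref{thm:IMP}. It works with the signals in \eqref{eq:loop}. If a vector is added to both $y$ and $e$, and its image under $C$ is added to $u$, then the first two equations remain true. Let the added vector be $vy_i$, where $y_i$ is the $i$th output and $v$ and $Cv$ are stable. After a harmless rescaling of $v$, if one is needed, the new signals are those of a loop with another plant. This loop is visibly stable, and comparing the two errors shows that $\theta_{ij}v$ is stable. Thus no parametrization is used, no closed loop matrix of a perturbed plant is calculated, and one argument covers both blocks. The rescaling works in every integral domain.

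Several ingredients come from the earlier work. The sufficiency argument and the final choice of $A_{ij}$ and $B_{ij}$ are those of \cite{LQ,L17}. Testing with rank one perturbations, so that invertibility becomes a scalar condition, is taken from \cite{L22}. Up to the scaling of $v$, the substitution leads to the same plants that are extracted there from the parametrization.

\section{Notations, a Preliminary Result and the Problem Formulation}

Throughout, $\R$ is a commutative integral domain with a unit element, and $P\in\F^{n\times m}$, $C\in\F^{m\times n}$ and $\Theta_r=(\theta_{ij})\in\F^{n\times q}$. The $i$th element of a vector $x$ is written $x_i$. The definitions below are those of \cite{L17}.

\begin{defin}
The controller $C$ \emph{stabilizes} $P$ if $S=(I-PC)\inv$ exists over $\F$ and
\[
H(P,C)=\begin{bmatrix} S & SP\\ CS & (I-CP)\inv\end{bmatrix}
\]
is stable. Here $(I-CP)\inv=I+CSP$.
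\end{defin}

The pair $(y_r,d)$ is called the \emph{input} of \eqref{eq:loop} and the triple $(e,u,y)$ a \emph{solution}. The next lemma restates the definition in these terms.

\begin{lemma}\label{lem:loop}
The controller $C$ stabilizes $P$ if and only if \eqref{eq:loop} has a stable solution for every stable input. In that case each input over $\F$ has exactly one solution, and its error is $e=Sy_r+SPd$.
\end{lemma}

\begin{proof}
The equations \eqref{eq:loop} are equivalent to
\[
(I-PC)e=y_r+Pd,\qquad u=Ce+d,\qquad y=e-y_r.
\]
If they are solvable whenever $d=0$ and $y_r$ is a standard basis vector, then $I-PC$ is invertible. So $S$ exists under either condition, and the unique solution is given by $(e,u)=H(P,C)(y_r,d)$ and $y=e-y_r$. Finally, a matrix is stable exactly when it maps stable vectors to stable vectors.
\end{proof}

The references are $y_r=\Theta_ry_0$ and the disturbances are $d=Q\Theta_rd_0$, where $y_0,d_0\in\R^q$ are arbitrary and $Q\in\R^{m\times n}$ is fixed.

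\begin{defin}
The controller $C$ \emph{regulates} $P$ if $S\Theta_ry_0$ is stable for all $y_0\in\R^q$. It is \emph{disturbance rejecting} for $P$ if $SPQ\Theta_rd_0$ is stable for all $d_0\in\R^q$. It has either property \emph{robustly} if it stabilizes $P$ and has that property for every plant in $\F^{n\times m}$ that it stabilizes.
\end{defin}

\begin{problem}
Given $P$, the \emph{robust regulation problem} asks for a controller that is both robustly regulating and robustly disturbance rejecting for $P$.
\end{problem}

\section{The Internal Model Principle}

\begin{theorem}[{Laakkonen \cite[Theorem 3.1]{L17}}]\label{thm:IMP}
A controller $C$ is a solution of the robust regulation problem for $P$ exactly when it stabilizes $P$ and there are stable matrices $A_{ij}$ and $B_{ij}$ with
\begin{equation}\label{eq:IM}
\theta_{ij}I=A_{ij}+B_{ij}C,\qquad 1\le i\le n,\quad 1\le j\le q.
\end{equation}
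\end{theorem}

The two directions are Lemmas \ref{lem:suff} and \ref{lem:nec}. As in \cite{L17}, the second one makes no use of disturbance rejection.

\begin{lemma}\label{lem:suff}
If \eqref{eq:IM} holds with stable $A_{ij}$ and $B_{ij}$, then $C$ is regulating and disturbance rejecting for every plant it stabilizes.
\end{lemma}

\begin{proof}
Consider the loop with any such plant. For a stable input, $e$ and $Ce=u-d$ are stable, and hence so is
\[
\theta_{ij}e=A_{ij}e+B_{ij}Ce.
\]
Every input $(\Theta_ry_0,Q\Theta_rd_0)$ is a linear combination of stable inputs with the coefficients $\theta_{ij}$. By linearity its error is stable. Taking $d_0=0$ gives regulation, and taking $y_0=0$ gives disturbance rejection.
\end{proof}

\begin{lemma}\label{lem:nec}
If $C$ robustly regulates $P$, then \eqref{eq:IM} holds with stable $A_{ij}$ and $B_{ij}$.
\end{lemma}

\begin{proof}
Fix $i$ and $j$. It is enough to prove that
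\begin{equation}\label{eq:claim}
\theta_{ij}v\ \text{ is stable whenever $v$ and $Cv$ are stable vectors.}
\end{equation}
Indeed, \eqref{eq:claim} applies to all columns of $S$ and $SP$, because $H(P,C)$ is stable. Since $I=S-SPC$, one can then take $A_{ij}=\theta_{ij}S$ and $B_{ij}=-\theta_{ij}SP$.

Let $v$ and $Cv$ be stable, and let $p$ be the $i$th row of $P$. We may assume that the scalar $1+pCv$ is nonzero. If it is zero, replace $v$ by $(1+a)v$, where $0\ne a\in\R$ is such that $a\Theta_r$ is stable. This turns the scalar into $-a$ and changes $\theta_{ij}v$ only by a stable vector. Now $I+Cvp$ has the inverse $I-(1+pCv)\inv Cvp$, so we can define the plant
\begin{equation}\label{eq:plant}
P'=(P+vp)(I+Cvp)\inv.
\end{equation}

Given a solution $(e,u,y)$ of \eqref{eq:loop}, put
\begin{equation}\label{eq:subst}
e'=e+vy_i,\qquad u'=u+Cvy_i,\qquad y'=y+vy_i.
\end{equation}
Clearly $e'=y_r+y'$ and $u'=Ce'+d$. Since $y_i=pu$, we have $u'=(I+Cvp)u$ and $y'=(P+vp)u=P'u'$. Thus $(e',u',y')$ solves the loop with the plant $P'$ and the same input.

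If the input is stable, then so is $(e,u,y)$, and by \eqref{eq:subst} so is $(e',u',y')$. By Lemma \ref{lem:loop} the controller stabilizes $P'$, and therefore it regulates both $P$ and $P'$. Now let $y_r$ be the $j$th column of $\Theta_r$ and let $d=0$. Then $e$ and $e'$ are stable and $\theta_{ij}=e_i-y_i$. Hence
\[
\theta_{ij}v=e_iv-(e'-e)
\]
is stable, which proves \eqref{eq:claim}.
\end{proof}

This completes the proof of Theorem \ref{thm:IMP}. Only finitely many plants are needed in it, which gives the following test. When $2$ is a unit of $\R$, the test is implicit in the proof of \cite[Theorem 4.1]{L22}.

\begin{corollary}
Let $C$ stabilize $P$. There is a set of at most $n(n+m)$ plants, each stabilized by $C$ and differing from $P$ by a matrix of rank at most one, such that $C$ solves the robust regulation problem if and only if it regulates $P$ and these plants.
\end{corollary}

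\begin{proof}
Take the plants \eqref{eq:plant} for $1\le i\le n$ and for the $n+m$ columns $v$ of $S$ and $SP$, rescaled where necessary. They do not depend on $j$, and the proof that $C$ stabilizes them does not use regulation. The proof of Lemma \ref{lem:nec} derives \eqref{eq:IM} from the regulation of $P$ and these plants alone, so the equivalence follows from Lemma \ref{lem:suff}. Inserting the inverse of $I+Cvp$ into \eqref{eq:plant} gives
\[
P'=P+\frac{(I-PC)vp}{1+pCv},
\]
which shows the statement on the rank.
\end{proof}

\begin{exa}
Let $\R$ consist of the proper rational functions without poles in the closed right half plane, and let
\[
P=I,\qquad C=\begin{bmatrix}-1/s&0\\0&0\end{bmatrix},\qquad \Theta_r=\begin{bmatrix}1/s\\0\end{bmatrix}.
\]
The controller stabilizes and regulates $P$: the input $(\Theta_r,0)$ gives $e=(\frac1{s+1},0)^T$ and $y_1=-\frac1{s(s+1)}$. For $i=1$ and $v=(0,1)^T$ the construction yields
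\[
P'=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad e'=\frac{1}{s+1}\begin{bmatrix}1\\-1/s\end{bmatrix}.
\]
The first output now leaks into the second channel. The controller has no integrator there, and the error is unstable.
\end{exa}

\begin{exa}
This example explains the factor $1+a$. Let $\R=\mathbb{Z}$ and
\[
P=I,\qquad C=\begin{bmatrix}1/2&-1/2\\0&0\end{bmatrix},\qquad \Theta_r=\begin{bmatrix}1/2\\0\end{bmatrix},\qquad\text{so that}\quad S=\begin{bmatrix}2&-1\\0&1\end{bmatrix}.
\]
Again $C$ stabilizes and regulates $P$. For $i=1$ and the column $v=(-1,1)^T$ of $S$, the vector $\theta_{11}v$ is unstable and $1+pCv=0$. The plant built from $2v$ has the stable error $e'=(0,1)^T$ for the input $(\Theta_r,0)$, so doubling hides the failure of \eqref{eq:claim}. The choice $a=2$ leads to $3v$ and to the unstable error $e'=(-\frac12,\frac32)^T$.
\end{exa}

\section{Concluding Remarks}

The internal model principle of \cite{L17} has been derived from the loop equations, for every integral domain and all numbers of inputs and outputs. The substitution \eqref{eq:subst} also shows why the model is needed in every channel. Under regulation the $i$th output carries the unstable part of the $i$th reference. A perturbation of the plant can divert that output in any direction $v$ for which $v$ and $Cv$ are stable, after rescaling $v$ if necessary, and leave the loop stable. A robust controller must therefore make $\theta_{ij}v$ stable for all these directions, and this is the content of \eqref{eq:IM}.

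\end{document}
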